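\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\MEC}{MEC}
\DeclareMathOperator{\aff}{aff}
\newcommand{\proofpart}[1]{\par\medskip\noindent\textbf{#1.}\ }

\title{Recovering a finite opinion distribution from its\\ Minimal Effort to Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

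\begin{document}
\maketitle

\begin{abstract}
The Minimal Effort to Consensus $\MEC_{\alpha,\beta}$ of Aranda et al.\ is a polarization measure that is unchanged by shifts and reflections. We ask whether it discards any other information. For finitely supported distributions of a given total mass on the line, it does not: with $\alpha$ fixed, the values at any infinite set of exponents $\beta$ determine the distribution up to shift and reflection. Among such distributions with at most $n$ groups, $4n-3$ suitably chosen exponents suffice and at least $2n-2$ are needed. In $\R^d$ we determine exactly which finitely supported distributions share their values. The key step is that the curve of optimal consensus points is Zariski dense in an explicitly described affine subspace. Finite support cannot be dropped: for $\alpha=1$, an asymmetric histogram and a symmetric density can have the same value for every $\beta\ge1$.
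\end{abstract}

\section{Introduction}

A polarization measure replaces a population by a number, and so it treats many different populations alike. A family of measures can do better, because two populations that tie for one choice of parameters may be separated by another. The differences that no choice of parameters detects are those that the underlying theory regards as irrelevant. To understand such a theory, one should know what they are.

The measures of Esteban and Ray~\cite{ER} are sums over pairs of groups. They ignore the location and the orientation of a population, as intended. They also ignore more than that, since two sets of opinions can have the same list of mutual distances without being congruent~\cite{Bloom}. Aranda et al.~\cite{MEC} recently proposed a family of a different kind, the \emph{Minimal Effort to Consensus} (MEC):
\[
\MEC_{\alpha,\beta}(\pi)=\min_y\sum_x\pi(x)^\alpha|x-y|^\beta,\qquad \alpha,\beta\ge1 .
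\]
Here $\pi(x)$ is the mass of the group with opinion $x$, and the exponents $\alpha$ and $\beta$ model identification and alienation. They proved that MEC is invariant under shifts and reflections.

We ask the converse question: \emph{if two populations are equally hard to bring to consensus for every degree of alienation, must they have the same shape?} In statistical terms, the question is whether the $L^\beta$-dispersions of a distribution determine it. This differs from the usual moment problems. Each value is a moment about a different center, and these centers are unobserved and in general have no closed form. Our contributions are the following.

\paragraph{Recovery on the line.}
Fix $\alpha$. Two finitely supported distributions of equal total mass have the same MEC for infinitely many $\beta$ only if one is a shift or a reflection of the other (Theorem~\ref{th:line}). The exponents may lie in an arbitrarily short interval. Unless the distribution is symmetric, its optimal consensus points for these exponents also determine it, up to population scaling.

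\paragraph{Classification in every dimension.}
To each finitely supported distribution on $\R^d$ we attach an affine subspace, its \emph{axis}. The optimal consensus point stays in the axis as $\beta$ varies, and satisfies no further polynomial equation (Theorem~\ref{th:axis}). The values of MEC then record exactly how weight is distributed by position along the axis and distance from it, except that a group located at a one-point axis is invisible (Theorem~\ref{th:main}).

\paragraph{Finite data and limits of recovery.}
For distributions with at most $n$ groups, agreement at any $2^{Cn^2}$ exponents forces agreement at all of them, where $C$ is an absolute constant. For those of mass one on the line, $4n-3$ suitable exponents suffice, and $2n-2$ are necessary (Theorem~\ref{th:finite}). For densities, with $\alpha=1$, recovery fails (Theorem~\ref{th:density}). As a result, it cannot be stable uniformly in the number of groups.

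Section~\ref{sec:prelim} gives the definitions and the results we quote. Section~\ref{sec:spectrum} states the answer on the line. Sections~\ref{sec:axis} and~\ref{sec:classification} introduce the axis and give the classification. Section~\ref{sec:applications} treats finite data and densities, and Section~\ref{sec:er} compares MEC with pairwise measures. Section~\ref{sec:conclusion} discusses earlier work. The full proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

We allow opinions on several issues at once, so an opinion is a point of $\R^d$. We write $|\cdot|$ for the Euclidean norm and $\aff$ for the affine hull.

\begin{definition}[Opinion Distribution and MEC]
An \emph{opinion distribution} is a function $\pi:\R^d\to\R_{\ge0}$ whose support is finite and non-empty. Each support point is a \emph{group}, and $\sum_x\pi(x)$ is the \emph{total mass}. For $\alpha,\beta\ge1$, the \emph{effort} at $y\in\R^d$ is $\sum_x\pi(x)^\alpha|x-y|^\beta$, and $\MEC_{\alpha,\beta}(\pi)$ is its minimum over $y$.
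\end{definition}

The minimum is attained in the convex hull of the support. For distributions on $[0,1]$ this is therefore the measure of~\cite{MEC}. If $\beta>1$, the effort is continuously differentiable and strictly convex. Its unique minimizer, the \emph{optimal consensus point}, is characterized by
\begin{equation}\label{eq:foc}
\sum_{x\ne y}\pi(x)^\alpha|x-y|^{\beta-2}(x-y)=0 .
\end{equation}
Unless stated otherwise, $\alpha\ge1$ is fixed throughout.

We use three published results about the exponential function.

\emph{Ax's theorem} \cite[Theorem 3]{Ax}. Let $g_1,\dots,g_N$, with $N\ge1$, be real-analytic functions on an open interval such that no non-trivial rational linear combination of them is constant. Then the field $\R(g_1,\dots,g_N,e^{g_1},\dots,e^{g_N})$ has transcendence degree at least $N+1$ over $\R$.

\emph{Wilkie's theorem} \cite{Wilkie}. Call a set \emph{definable} if it is first-order definable, with parameters, in $(\R,+,\cdot,<,\exp)$. Every definable subset of $\R$ is a finite union of points and intervals. In particular, an infinite one contains an interval. MEC and the optimal consensus point are definable functions of $\beta$ and of the positions and masses of the groups.

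\emph{Khovanskii's bound} \cite{Kho,GV}. The common zero set in $\R^N$ of polynomials of degree at most $3$ in $u_1,\dots,u_N,e^{u_1},\dots,e^{u_N}$ has at most $2^{O(N^2)}$ connected components.

\section{The MEC Spectrum}\label{sec:spectrum}

Each exponent $\beta>1$ gives two outputs, a value and a minimizer. We regard both as functions of $\beta$.

\begin{definition}[Spectrum and Consensus Path]
The \emph{spectrum} of $\pi$ is the function $S_\pi(\beta)=\MEC_{\alpha,\beta}(\pi)$, for $\beta\ge1$. The \emph{consensus path} of $\pi$ is the function that sends $\beta>1$ to the optimal consensus point $y_\pi(\beta)$.
\end{definition}

Both are continuous, because the effort is jointly continuous and is minimized on a fixed compact set.

\begin{example}
Place masses $p$ and $q$ at $0$ and $r>0$, and let $\gamma=\alpha/(\beta-1)$. Solving~\eqref{eq:foc} gives
\[
y_\pi(\beta)=\frac{r\,q^\gamma}{p^\gamma+q^\gamma},\qquad
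S_\pi(\beta)=r^\beta\,(p^{-\gamma}+q^{-\gamma})^{1-\beta}.
\]
If $p=q$, the path stays at $r/2$. A third group placed there makes no effort, so its mass does not affect the spectrum.
\end{example}

Thus symmetry can hide something. Our first theorem shows that on the line nothing else does.

\begin{restatable}[Recovery on the Line]{theorem}{thLine}\label{th:line}
Let $\pi,\pi'$ be opinion distributions on $\R$, and let $B\subseteq(1,\infty)$ be infinite.
\begin{enumerate}
\item Suppose that $\pi$ and $\pi'$ have the same total mass, or that $\pi$ is not symmetric about any point. Then $S_\pi=S_{\pi'}$ on $B$ if and only if $\pi'$ is a shift or a reflection of $\pi$.
\item Suppose that $\pi$ is not symmetric about any point. Then $y_\pi=y_{\pi'}$ on $B$ if and only if $\pi'=c\pi$ for some $c>0$.
\end{enumerate}
\end{restatable}

The number of groups need not be known, and no genericity is assumed. We shall obtain the theorem as the case $d=1$ of the results in Section~\ref{sec:classification}.

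\begin{remark}
The two exponents cannot exchange roles. If $n$ groups each have mass $1/n$, then $\MEC_{\alpha,\beta}=n^{1-\alpha}\MEC_{1,\beta}$. Fix $\beta$, take two non-similar sets of $n\ge3$ points, and contract one until the values for $\alpha=1$ agree. They then agree for every $\alpha$.
\end{remark}

\section{Structural Properties of the Consensus Path}\label{sec:axis}

\subsection{Balanced Subspaces}

In higher dimensions the relevant notion is weaker than symmetry.

\begin{definition}[Rings and Balance]
Let $A\subseteq\R^d$ be a non-empty affine subspace. The \emph{foot} of a point is its orthogonal projection onto $A$, and its \emph{height} is its distance from $A$. A \emph{ring} of $\pi$ about $A$ is a non-empty set consisting of all the groups with a given foot and a given height. Its \emph{weight} is the sum of $\pi(x)^\alpha$ over these groups. We call $A$ \emph{balanced} if the $\pi^\alpha$-weighted barycenter of every ring is its foot.
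\end{definition}

The affine hull of the support is always balanced. On the line, a point is balanced exactly when $\pi$ is symmetric about it.

\subsection{The Axis}

A balanced subspace confines the consensus path, because the pulls away from it cancel within each ring. The next theorem says that this is the only way in which the path can be confined to an algebraic set.

\begin{restatable}[Axis]{theorem}{thAxis}\label{th:axis}
Every opinion distribution $\pi$ on $\R^d$ has a smallest balanced subspace $A_\pi$. For every infinite $B\subseteq(1,\infty)$, a real polynomial vanishes on $\{y_\pi(\beta):\beta\in B\}$ if and only if it vanishes on $A_\pi$.
\end{restatable}

We call $A_\pi$ the \emph{axis} of $\pi$.

\begin{example}
Put equal masses at the vertices of a triangle in the plane. There is a balanced point only if the triangle is equilateral, and a balanced line only if it is isosceles. For a scalene triangle the axis is the whole plane. The consensus point then lies on any given algebraic curve for only finitely many $\beta$.
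\end{example}

The proof starts by reading~\eqref{eq:foc} as a formula for $y=y_\pi(\beta)$: it is a rational function of the powers $|x-y|^{\beta-2}$. Ax's theorem then implies that all algebraic relations among these powers come from multiplicative relations among the distances $|x-y|$. The main work is to exclude the latter, apart from equalities between distances. To do so we show that the Zariski closure of a non-constant path contains a line through a sufficiently general point. On that line the squared distances are quadratics, and any two of them are equal or coprime.

\section{Characterization of Equal Spectra}\label{sec:classification}

From a point of the axis, all the groups of a ring are equally distant. This suggests what the spectrum can record.

\begin{definition}[Profile]
The \emph{profile} of $\pi$ is the set of triples $(a_i,h_i,W_i)$ giving the foot, height and weight of each ring about $A_\pi$. If $A_\pi$ is a single point, a ring of height $0$ is omitted. The profiles of $\pi$ and $\pi'$ are \emph{congruent} if an isometry of $A_\pi$ onto $A_{\pi'}$, applied to the feet, carries one to the other.
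\end{definition}

\begin{restatable}[Equal Spectra]{theorem}{thMain}\label{th:main}
For opinion distributions $\pi$ on $\R^d$ and $\pi'$ on $\R^{d'}$, the following are equivalent:
\begin{enumerate}
\item $S_\pi(\beta)=S_{\pi'}(\beta)$ for infinitely many $\beta\ge1$;
\item $S_\pi(\beta)=S_{\pi'}(\beta)$ for all $\beta\ge1$;
\item the profiles of $\pi$ and $\pi'$ are congruent.
\end{enumerate}
\end{restatable}

The minimizers alone carry almost the same information.

\begin{restatable}[Equal Paths]{theorem}{thPath}\label{th:path}
Let $\pi,\pi'$ be opinion distributions on $\R^d$, and suppose that $A_\pi$ is not a point. Then $y_\pi(\beta)=y_{\pi'}(\beta)$ for infinitely many $\beta>1$ if and only if $A_\pi=A_{\pi'}$ and the two profiles coincide up to a common factor in the weights.
\end{restatable}

Both theorems are proved by comparing denominators. The spectrum and the path are rational functions of the powers $|x-y|^{\beta-2}$, with denominator $\sum_x\pi(x)^\alpha|x-y|^{\beta-2}$. When the axis is not a point, Theorem~\ref{th:axis} implies that this denominator does not cancel. Two distributions with the same spectrum, or the same path, thus have the same denominator up to a monomial factor. This matches their rings one to one.

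\begin{example}
Put unit masses at $(0,0,1)$ and at the four points $(\pm\cos\varphi,\pm\sin\varphi,0)$, where $\varphi$ is an acute angle. The axis is the third coordinate axis, and the profile does not depend on $\varphi$. All these pyramids have the same spectrum and the same non-constant consensus path.
\end{example}

Such coincidences are exceptional.

\begin{restatable}{corollary}{corGeneric}\label{cor:generic}
Fix a finite set $X\subset\R^d$ with at least two points. For Lebesgue-almost every choice of positive masses $\pi$ on $X$, every opinion distribution whose spectrum agrees with $S_\pi$ at infinitely many exponents is an isometric copy of $\pi$.
\end{restatable}

\section{Theoretical Applications}\label{sec:applications}

\subsection{Ties and Finitely Many Exponents}

The experiments of~\cite{MEC} rank the distributions of $100$ agents on a five-point scale, with a correction for ties. Theorem~\ref{th:line}, applied to each pair of distributions, identifies the ties that cannot be avoided.

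\begin{corollary}[Unavoidable Ties]
Consider a finite collection of opinion distributions on $\R$ with the same total mass. For all but finitely many $\beta\ge1$, two of them tie under $\MEC_{\alpha,\beta}$ only if one is a shift or a reflection of the other.
\end{corollary}

When positions and masses vary continuously, one exponent is no longer enough, but finitely many are.

\begin{restatable}[Finitely Many Exponents]{theorem}{thFinite}\label{th:finite}
Let $n\ge2$.
\begin{enumerate}
\item There is an absolute constant $C$ such that two opinion distributions with at most $n$ groups and different spectra have the same MEC for fewer than $2^{Cn^2}$ values of $\beta$.
\item Every infinite $B\subseteq[1,\infty)$ contains $2(n-1)(d+1)+1$ exponents with the following property. Any two opinion distributions on $\R^d$, of mass one and with at most $n$ groups, whose spectra agree at these exponents have congruent profiles. In particular, $4n-3$ exponents determine such distributions on the line up to shift and reflection.
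\item No list of fewer than $2n-2$ parameter pairs $(\alpha,\beta)$ determines all distributions of mass one with $n$ groups in $[0,1]$ up to shift and reflection.
\end{enumerate}
\end{restatable}

Part~1 also bounds the number of times that two populations can exchange ranks as alienation grows. Part~2 combines Theorem~\ref{th:main} with the dimension count that Sontag~\cite{Sontag} used for parameter identification.

\subsection{Continuous Populations}

For $\alpha=1$ the definition extends to a density $f$, by $\MEC_{1,\beta}(f)=\min_y\int|x-y|^\beta f(x)\,dx$. Since every density is a limit of finite distributions, one might expect Theorem~\ref{th:line} to extend as well. It does not.

\begin{restatable}[A Symmetric Twin]{theorem}{thDensity}\label{th:density}
There are probability densities $f,g:[0,1]\to[\frac12,2]$ such that $f$ is a histogram with two bars of different heights, $g$ is symmetric about $\frac12$, and $\MEC_{1,\beta}(f)=\MEC_{1,\beta}(g)$ for every $\beta\ge1$.
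\end{restatable}

So the spectrum of a density does not even show whether the density is symmetric. In the proof we take $f$ close to uniform and solve for its whole consensus path at once, in a Banach algebra of Mellin transforms. The spectrum of $f$ is then itself a Mellin transform, from which we read off $g$.

\begin{restatable}[No Uniform Stability]{corollary}{corStability}\label{cor:stability}
There is $\delta>0$ such that, for all large $n$, there are distributions $\pi_n,\pi'_n$ on $[0,1]$, each with $n$ groups of mass $1/n$, for which
\[
\bigl|\MEC_{1,\beta}(\pi_n)^{1/\beta}-\MEC_{1,\beta}(\pi'_n)^{1/\beta}\bigr|\le 2/n\qquad\text{for all }\beta\ge1,
\]
while the Earth Mover's Distance from $\pi_n$ to every shift or reflection of $\pi'_n$ is at least $\delta$.
\end{restatable}

\section{Comparison with Pairwise Antagonism}\label{sec:er}

Call a measure \emph{pairwise} if it has the form $\sum_{x,x'}T(\pi(x),\pi(x'),|x-x'|)$, where the sum is over pairs of groups. The Esteban--Ray measures are pairwise, and they remain so if one adds an exponent on the distance. Even all pairwise measures together lack the property in Theorem~\ref{th:line}.

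\begin{example}
The sets $\{0,1,4,10,12,17\}$ and $\{0,1,8,11,13,17\}$, due to Bloom~\cite{Bloom}, both realize each of the distances $1,\dots,13,16,17$ exactly once. Divide by $17$ and put a unit mass at each point. Every pairwise measure gives the two distributions the same value. Their values of $\MEC_{\alpha,1}$ are $34/17$ and $32/17$. By Theorem~\ref{th:line}, MEC separates them for all but finitely many $\beta$. One exception is $\beta=2$, since the variance is a sum over pairs.
\end{example}

\section{Conclusions and Related Work}\label{sec:conclusion}

For finite distributions of a given mass on the line, the invariances found in~\cite{MEC} are the only ones that the MEC family has. In higher dimensions the profile is a complete invariant of the spectrum. Both results rest on the description of the consensus path in Theorem~\ref{th:axis}.

To our knowledge, this inverse problem has not been studied before. The nearest uniqueness theorems observe other data. Hall~\cite{Hall} and Mattner~\cite{Mattner} recover a distribution on the line from the whole function $y\mapsto\mathbb{E}|X-y|^p$, for one $p>0$ that is not an even integer. Liu and Pag\`es~\cite{LP} prove results of this type for quantization error functions. Lin~\cite{Lin} recovers a distribution on the positive half-line from suitable sequences of fractional moments about the origin. These theorems cover densities, whereas Theorem~\ref{th:density} shows that the minimum values alone do not suffice for them. Boutin and Kemper~\cite{BK} recover generic point configurations from their unlabeled distances; see also~\cite{ES}. Theorems~\ref{th:line} and~\ref{th:main} have no such genericity condition. For $\alpha=1$, the consensus path is the curve of Fr\'echet $p$-means, whose direction of motion was proposed as a notion of skewness in~\cite{Kov,KNPW}.

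Our Lemma~\ref{lem:powers} is a functional variant of the Schanuel property for powers of Bays, Kirby and Wilkie~\cite{BKW}. The idea of applying Ax's theorem to $\lambda$ and $t\lambda$ together, and comparing linear dimensions, is theirs.

Some questions remain. We do not know the least number of exponents needed on the line, which lies between $2n-2$ and $4n-3$. Nor do we know whether $2^{Cn^2}$ can be replaced by a polynomial. Finally, our proofs give no reconstruction algorithm and no error estimate for a fixed number of groups.

\newpage
\appendix
\begin{center}
{\Large\bfseries Appendix}
\end{center}

Throughout the appendices, $t$ denotes the function $\beta\mapsto\beta-2$. We use repeatedly that two distinct monic non-negative real quadratics are coprime, since such a quadratic is determined by any one of its complex roots.

\section{Proofs for Structural Properties of the Consensus Path}

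\subsection{Independence of Powers}

\begin{lemma}\label{lem:powers}
Let $\Lambda$ be the additive group generated by finitely many real-analytic functions $\ell_i$ on an open interval, and let $K=\R(e^{t\lambda}:\lambda\in\Lambda)$. If every $e^{\ell_i}$ is algebraic over $K$, then the functions $e^{t\lambda}$, $\lambda\in\Lambda$, are linearly independent over $\R$.
\end{lemma}

\begin{proof}
The group $\Lambda$ is free abelian of some rank $r$, and we may assume $r\ge1$. Let $U$ be its $\Q$-span. Choose $\phi_1,\dots,\phi_\rho\in U$ which, together with $\phi_0=1$, form a basis of the $\R(t)$-span of $U\cup\{1\}$. We claim that $U+tU$ contains $r+\rho$ functions that are $\Q$-linearly independent modulo constants.

Write a non-zero element of this span as $\sum_\nu c_\nu(t)\phi_\nu$. Take the largest $\nu$ with $c_\nu\ne0$, and the lowest term $ct^j$ of the Laurent expansion of the rational function $c_\nu$ at $t=0$. Call $ct^j\phi_\nu$ the \emph{leading term} and $(\nu,j)$ the \emph{type}. Multiplication by $t$ raises $j$ by one, and non-zero constants have type $(0,0)$.

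By Gaussian elimination, $U$ has a $\Q$-basis whose leading terms are $\Q$-linearly independent. Every type that occurs in $U$ then occurs in this basis. In particular each $\nu\ge1$ occurs, because $\phi_\nu\in U$. Now select
\begin{itemize}
\item $\lambda$, for each basis element $\lambda$ of type $(0,j)$ with $j<0$;
\item $t\lambda$, for every other basis element $\lambda$;
\item for each $\nu\ge1$, one basis element of type $(\nu,j)$ with $j$ as small as possible.
\end{itemize}
No type appears in two of these lists, and $(0,0)$ appears in none. So the $r+\rho$ selected functions have $\Q$-linearly independent leading terms, and no non-trivial rational combination of them is constant. This proves the claim.

The selected functions lie in $\R(t,\phi_1,\dots,\phi_\rho)$, and their exponentials are algebraic over $K$. Ax's theorem gives
\[
r+\rho+1\le\operatorname{trdeg}_\R K+\rho+1 .
\]
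But $K$ is generated by $e^{t\lambda_1},\dots,e^{t\lambda_r}$, where $\lambda_1,\dots,\lambda_r$ is a basis of $\Lambda$. These $r$ functions are therefore algebraically independent, and the $e^{t\lambda}$ are the distinct Laurent monomials in them.
\end{proof}

\subsection{Polynomials Vanishing on the Path}

Let $x_1,\dots,x_n\in\R^d$ and $w_1,\dots,w_n>0$. Let $y$ be an analytic curve on an open interval $J$ that avoids the $x_i$ and satisfies
\begin{equation}\label{eq:bary}
y=\frac{\sum_iw_iE_ix_i}{\sum_iw_iE_i},\qquad\text{where }\ \ell_i=\log|x_i-y|,\quad E_i=e^{t\ell_i}.
\end{equation}
This is~\eqref{eq:foc} with $w_i=\pi(x_i)^\alpha$. It shows that $e^{2\ell_i}=|x_i-y|^2$ is a rational function of $E_1,\dots,E_n$. Hence Lemma~\ref{lem:powers} applies to the group generated by the $\ell_i$. It also applies to the group generated by the $\ell_i$ of two such curves on $J$.

\begin{proposition}\label{prop:dense}
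In this situation, every polynomial that vanishes on $y(J)$ vanishes on $\aff y(J)$.
\end{proposition}

\begin{proof}
We use induction on $n$, the case $n=1$ being vacuous. We may assume that $y$ is not constant. Put $q_i(z)=|z-x_i|^2$ and
\begin{align*}
\Gamma&=\Bigl\{k\in\Z^n:\ \sum_ik_i=0,\ \sum_ik_i\ell_i\equiv0\Bigr\},\\
H&=\{\xi\in\R^n:\ k\cdot\xi=0\text{ for all }k\in\Gamma\}.
\end{align*}
The space $H$ is spanned by integer vectors. It contains $\one=(1,\dots,1)$ and each vector $\ell(\beta)=(\ell_i(\beta))_i$. For $\xi\in H$ let
\[
Y(\xi)=\frac{\sum_iw_ie^{\xi_i}x_i}{\sum_iw_ie^{\xi_i}},
\]
so that $y(\beta)=Y(t\ell(\beta))$.

\proofpart{1. A polynomial that vanishes on $y(J)$ vanishes on $Y(H)$}
Substitute~\eqref{eq:bary} into the polynomial and clear denominators. This gives a homogeneous relation $\sum_mc_mE^m=0$, where $m$ ranges over multi-indices. By Lemma~\ref{lem:powers}, for each function $\lambda$ the coefficients $c_m$ with $m\cdot\ell=\lambda$ sum to zero. Any two such $m$ differ by an element of $\Gamma$, so they give the same value of $e^{m\cdot\xi}$ when $\xi\in H$. Thus $\sum_mc_me^{m\cdot\xi}=0$, as required. In particular,
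\begin{equation}\label{eq:relations}
\prod_{k_i>0}q_i^{k_i}=\prod_{k_i<0}q_i^{-k_i}\quad\text{on }Y(H),\qquad\text{for all }k\in\Gamma .
\end{equation}

\proofpart{2. Choice of a rational curve in $Y(H)$}
The \emph{width} of a vector is its largest entry minus its smallest. Since $y$ is not constant, $H\ne\R\one$. Choose a non-constant integer vector $\eta\in H$ of least width $\omega\ge1$. Subtracting a multiple of $\one$, we may assume that $\min_i\eta_i=0$. For $\xi\in H$ and $s>0$ consider
\[
Z(s)=Y(\xi+\eta\log s)=\frac{P(s)}{L(s)},
\]
where $L(s)=\sum_iw_ie^{\xi_i}s^{\eta_i}$ and $P(s)=\sum_iw_ie^{\xi_i}s^{\eta_i}x_i$. The polynomial $L$ has degree exactly $\omega$.

Suppose that $Z$ is constant for every $\xi\in H$. Take $\xi=t\ell(\beta)$ and let $s\to\infty$. We find that~\eqref{eq:bary} still holds when the sums are restricted to the proper subset $\{i:\eta_i=\omega\}$. The induction hypothesis then finishes the proof.

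Otherwise, the set of $\xi$ with $Z'(1)\ne0$ is non-empty and open in $H$. Whenever $\ell_i\not\equiv\ell_j$, the analytic function $q_i\circ Y-q_j\circ Y$ is not identically zero on $H$. So we can fix $\xi$ such that $Z$ is not constant and
\begin{equation}\label{eq:generic}
q_i(Z(1))\ne q_j(Z(1))\qquad\text{whenever }\ell_i\not\equiv\ell_j .
\end{equation}
The next three steps show that $Z$ moves on a line.

\proofpart{3. Factoring the squared distances}
The polynomial $Q_i=|P-Lx_i|^2=L^2q_i(Z)$ is non-zero, non-negative on $\R$, and of degree at most $2\omega$. It is therefore a positive constant times a product of exactly $\omega$ factors, each of which is a monic non-negative quadratic or the polynomial $1$. Let $G$ be the set of factors that occur for some $i$, including $1$ if it occurs. Write
\[
Q_i=c_i\prod_{g\in G}g^{m_g(i)},\qquad \sum_{g\in G}m_g=\omega\one .
\]
Distinct elements of $G$ are coprime and not proportional. For $k\in\Gamma$, equation~\eqref{eq:relations} and $\sum_i k_i=0$ give $\prod_iQ_i^{k_i}=1$. Hence $m_g\in H$ for each quadratic $g\in G$. The displayed sum shows that the same holds for $g=1$.

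We claim that some $m_g$ is not a constant vector. Otherwise $q_i(Z(s))=c_iq(s)$ for a single function $q$. With $p_i=w_ie^{\xi_i}s^{\eta_i}/L$, we have $\sum_ip_i(Z-x_i)=0$, and so
\[
q'\sum_ip_ic_i=2\sum_ip_i\langle Z-x_i,Z'\rangle=0 .
\]
Thus $q'=0$, and $\langle Z-x_i,Z'\rangle=0$ for all $i$. Since $Z'=\sum_ip_i'(x_i-Z)$, it follows that $Z'=0$, a contradiction.

Fix $f\in G$ with $m_f$ non-constant. Its entries lie in $[0,\omega]$, so by the minimality of $\omega$ it takes both values $0$ and $\omega$. In particular $G\ne\{f\}$. Choose an index $i_f$ with $m_f(i_f)=\omega$. Every other $m_g$ vanishes at $i_f$ and is not zero, so it too is non-constant and takes the value $\omega$ at some index $i_g$. Hence
\begin{equation}\label{eq:pure}
Q_{i_g}=c_{i_g}\,g^\omega\qquad\text{for every }g\in G .
\end{equation}

\proofpart{4. Each ratio $g/f$ is a monomial in the $Q_i$}
Let $\Z^G_0$ be the group of integer vectors indexed by $G$ with sum zero. It has the basis $e_g-e_f$, $g\ne f$, and it contains
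\[
M=\Bigl\{(k\cdot m_g)_{g\in G}:\ k\in\Z^n,\ \sum_ik_i=0\Bigr\}.
\]
Suppose that $M\ne\Z^G_0$. Then some non-zero homomorphism $\Z^G_0\to\R/\Z$ vanishes on $M$. Let $\theta_g\in[0,1)$ represent its value at $e_g-e_f$, so that $\theta_f=0$, and put $v=\sum_g\theta_gm_g\in H$. We have $v(i_f)=0$, and taking $k=e_i-e_{i_f}$ shows that every $v(i)$ is an integer. Also $0\le v(i)<\omega$ for all $i$, and $v(i_g)=\theta_g\omega>0$ for some $g$. This contradicts the minimality of $\omega$.

So $M=\Z_0^G$. For each $g\ne f$ there are therefore $k\in\Z^n$ with $\sum_ik_i=0$ and a constant $\gamma_g>0$ such that
\begin{equation}\label{eq:ratio}
g/f=\gamma_g\prod_iQ_i^{k_i}.
\end{equation}

\proofpart{5. The curve $Z$ lies on a line}
Every $Q_i$ is congruent to $|P|^2$ modulo $L$. A common complex root of $L$ and $|P|^2$ would, by~\eqref{eq:pure}, be a root of every $g\in G$. This is impossible, since $G$ has at least two elements. So the $Q_i$ all represent the same unit of $\R[s]/(L)$. By~\eqref{eq:ratio}, $L$ divides $g-\gamma_gf$ for each $g\ne f$. This polynomial is non-zero and has degree at most $2$, so $\omega\le2$.

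If $\omega=1$, then $Z(s)$ is a convex combination of two fixed points. If $\omega=2$, then every $g\in G$ is a linear combination of $f$ and $L$, so
\[
Q_i=b_{i2}f^2+b_{i1}fL+b_{i0}L^2
\]
with real coefficients. As $L$ divides $Q_i-Q_j$ and is coprime to $f$, the $b_{i2}$ are all equal. Hence each $q_i(Z)-q_1(Z)$ is an affine function of the single quantity $f/L$. The map $z\mapsto(q_i(z)-q_1(z))_i$ is affine, and it is injective on $\aff\{x_1,\dots,x_n\}$, which contains the curve $Z$. So $Z$ lies on a line in this case too.

\proofpart{6. Conclusion}
The identities~\eqref{eq:relations} hold at infinitely many points of this line, hence on all of it. In an arclength coordinate, the $q_i$ are monic non-negative quadratics. Divide the indices into classes according to the function $\ell_i$. Indices $i,j$ in the same class give the same quadratic, because $e_i-e_j\in\Gamma$. Indices in different classes give coprime quadratics, by~\eqref{eq:generic}. So every $k\in\Gamma$ has sum zero on each class.

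It follows that $H$ is the space of all vectors that are constant on each class. Then $Y(H)$ consists of all convex combinations, with positive coefficients, of the $w$-barycenters of the classes. This set is open in its affine hull, which contains $y(J)$. Step~1 now gives the result.
\end{proof}

\subsection{Proof of Theorem~\ref{th:axis}}

Call an open interval $J\subseteq(1,\infty)$ \emph{regular} for $\pi$ if $y_\pi$ is constant on $J$, or is analytic on $J$ and avoids the support there. Open subintervals of a regular interval are regular.

Every open interval in $(1,\infty)$ contains a regular one. Indeed, a continuous path that stays in the finite support is constant. Otherwise the path avoids the support on a subinterval. Near its points the effort is analytic in $(\beta,y)$ and has a positive definite Hessian in $y$, so $y_\pi$ is analytic by the implicit function theorem.

\thAxis*
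\begin{proof}
The case of a single group is trivial, so we assume that there are at least two.

Let $A$ be balanced, let $\beta>1$, and let $z$ minimize the effort over $A$. The gradient of the effort at $z$ is orthogonal to $A$. The groups in a ring with foot $a$ are equidistant from $z$ and have barycenter $a$, so their total contribution to the gradient is a multiple of $z-a$. The gradient is thus also parallel to $A$, and it vanishes. Hence every balanced subspace contains the consensus path.

Now let $J$ be regular and put $A_J=\aff y_\pi(J)$. Let $x_1,\dots,x_n$ be the groups, omitting one if $y_\pi$ is constantly equal to it on $J$. Then~\eqref{eq:bary} holds with $w_i=\pi(x_i)^\alpha$. The function $|z-x_i|^2-|z-x_j|^2$ is affine in $z$. So $\ell_i\equiv\ell_j$ if and only if this function vanishes on $A_J$, that is, if and only if $x_i$ and $x_j$ lie in the same ring about $A_J$.

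Let $x_i^\perp$ be $x_i$ minus its foot in $A_J$. The component of~\eqref{eq:foc} orthogonal to $A_J$ reads $\sum_iw_iE_ix_i^\perp=0$. By Lemma~\ref{lem:powers}, the sum of $w_ix_i^\perp$ over each ring is zero. An omitted group forms a ring of height zero by itself. So $A_J$ is balanced. Since every balanced subspace contains $A_J$, it is the smallest one. Thus $A_\pi$ exists and equals $A_J$ for every regular $J$.

A polynomial that vanishes on $A_\pi$ vanishes on the path. Conversely, suppose that a polynomial vanishes at $y_\pi(\beta)$ for infinitely many $\beta$. By Wilkie's theorem it does so on an interval, hence on a regular interval $J$. By Proposition~\ref{prop:dense} it vanishes on $A_J=A_\pi$.
\end{proof}

\section{Proofs for the Characterization of Equal Spectra}

\subsection{Denominators}

Let $\pi$ have profile $(a_i,h_i,W_i)_{i\le m}$, and set $q_i(z)=|z-a_i|^2+h_i^2$ for $z\in A_\pi$. Since the path lies in the axis,
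\begin{equation}\label{eq:reduced}
S_\pi(\beta)=\min_{z\in A_\pi}\sum_iW_i\,q_i(z)^{\beta/2}\qquad(\beta>1),
\end{equation}
and the minimizer is $y=y_\pi(\beta)$. On a regular interval $J$, with indices now running over rings, put
\[
\ell_i=\tfrac12\log q_i(y),\qquad E_i=e^{t\ell_i},\qquad L=\sum_iW_iE_i,\qquad P=\sum_iW_iE_ia_i .
\]
As we saw in the last proof, the $\ell_i$ are distinct. If the profile is not empty, then~\eqref{eq:foc} and balance give
\begin{equation}\label{eq:rational}
y=\frac PL,\qquad
S_\pi=\sum_iW_iE_i\,q_i(y)=\sum_iW_iE_i\bigl(|a_i|^2+h_i^2\bigr)-\frac{|P|^2}{L}.
\end{equation}
In particular, the feet affinely span $A_\pi$.

Let $\pi'$ be a second distribution for which $J$ is regular, and mark its data with primes. Let $\Lambda$ be the group generated by all the $\ell_i$ and $\ell'_j$, and let $\cR$ be the real span of the functions $e^{t\lambda}$, $\lambda\in\Lambda$. By Lemma~\ref{lem:powers}, $\cR$ is a ring of Laurent polynomials. Its units are the functions $ce^{t\lambda}$ with $c\in\R\setminus\{0\}$ and $\lambda\in\Lambda$.

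\begin{lemma}\label{lem:denominator}
Suppose that $A_\pi$ is not a point. Then $L$ is not a unit of $\cR$. Moreover, if $F\in\cR$ satisfies $FS_\pi\in\cR$ or $Fy_\pi\in\cR^d$, then $L$ divides $F$ in $\cR$.
\end{lemma}

\begin{proof}
The feet are not all equal, so $m\ge2$ and $L$ is not a unit.

Suppose that $\sum_ik_i\ell_i\equiv0$ with $k\in\Z^m$. Then $\prod_{k_i>0}q_i^{k_i}=\prod_{k_i<0}q_i^{-k_i}$ on $y_\pi(J)$, and hence on $A_\pi$ by Theorem~\ref{th:axis}. Restrict this identity to a line in $A_\pi$ through a point where the $q_i$ take distinct values. There the $q_i$ are pairwise coprime quadratics, so $k=0$. Thus $\cR_1=\R[E_1^{\pm1},\dots,E_m^{\pm1}]$ is a Laurent polynomial ring in $m$ independent variables, and the linear form $L$ is prime in it.

Since the feet are not all equal, some coordinate of $P$ is a linear form that is not proportional to $L$. It is not identically zero on the real hyperplane $\{L=0\}\subset\R^m$. So $L$ divides neither this coordinate nor $|P|^2$ in $\cR_1$.

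By~\eqref{eq:rational}, either hypothesis gives $FN\in L\cR$ for some $N\in\cR_1$ that is not divisible by $L$ in $\cR_1$. The ring $\cR$ is a free $\cR_1$-module, with one basis element $e^{t\lambda}$ for each coset of $\sum_i\Z\ell_i$ in $\Lambda$. Comparing coordinates in this basis, we see that $L$ divides every coordinate of $F$.
\end{proof}

\begin{lemma}\label{lem:matching}
Suppose that neither axis is a point, and that $S_\pi=S_{\pi'}$ on $J$ or $y_\pi=y_{\pi'}$ on $J$. Then $m=m'$, and after relabeling there are constants $c>0$ and $\lambda\in\R$ with $W'_i=cW_i$ and $\ell'_i=\ell_i+\lambda$ for all $i$.
\end{lemma}

\begin{proof}
By~\eqref{eq:rational}, $L'S_{\pi'}$ and the coordinates of $L'y_{\pi'}$ lie in $\cR$. So $L$ divides $L'$ by Lemma~\ref{lem:denominator}, and symmetrically $L'$ divides $L$. Hence $L'=ce^{t\lambda}L$ for some $c\ne0$ and $\lambda\in\Lambda$. Comparing terms gives $m=m'$ and, after relabeling, $W'_i=cW_i$ and $\ell'_i=\ell_i+\lambda$.

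It remains to show that the function $\lambda$ is constant. We have
\[
\sum_iW_iE_i\,\frac{d}{d\beta}e^{2\ell_i}
=2\Bigl\langle\sum_iW_iE_i(y-a_i),\ \frac{dy}{d\beta}\Bigr\rangle=0 .
\]
The same identity holds for $\pi'$, whose coefficients $W'_iE'_i$ are a common multiple of the $W_iE_i$. Therefore
\[
0=\sum_iW_iE_i\,\frac{d}{d\beta}\bigl(e^{2\lambda}e^{2\ell_i}\bigr)=2e^{2\lambda}\,\frac{d\lambda}{d\beta}\,S_\pi .
\]
Since $S_\pi>0$, the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

\thMain*
\begin{proof}
Statement (3) implies (2) by~\eqref{eq:reduced} and continuity at $\beta=1$, and (2) implies (1).

Assume (1). By Wilkie's theorem the spectra agree on an open interval $J$, which we may take to be regular for both distributions.

If both axes are points, then $\sum_iW_ih_i^\beta=\sum_jW'_j(h'_j)^\beta$ on $J$. On each side the heights are distinct and positive. Exponentials with distinct bases are linearly independent, so the profiles are congruent.

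Suppose that exactly one axis is a point, say $A_{\pi'}$. Then $S_\pi=\sum_jW'_j(h'_j)^2E'_j\in\cR$. Lemma~\ref{lem:denominator} with $F=1$ makes $L$ a unit, which the same lemma excludes.

If neither axis is a point, Lemma~\ref{lem:matching} gives $S_{\pi'}=ce^{\beta\lambda}S_\pi$ on $J$, with $c$ and $\lambda$ constant. So $c=1$ and $\lambda=0$, that is, $W'_i=W_i$ and $\ell'_i=\ell_i$. Put $D_{ij}=|a_i-a_j|^2+h_i^2+h_j^2$. Expanding $|a_i-a_j|^2$ about $y=P/L$ gives
\[
\sum_jW_jE_jD_{ij}=L\,e^{2\ell_i}+S_\pi\qquad\text{for each }i .
\]
The right-hand side is the same for $\pi$ and $\pi'$, and the $E_j$ are linearly independent. Hence $D_{ij}=D'_{ij}$ for all $i,j$. Taking $i=j$ gives $h_i=h'_i$, and then $|a_i-a_j|=|a'_i-a'_j|$. The feet span the axes, so $a_i\mapsto a'_i$ extends to an isometry of $A_\pi$ onto $A_{\pi'}$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:path}}

\thPath*
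\begin{proof}
The condition is sufficient by~\eqref{eq:reduced}. Conversely, by Wilkie's theorem the paths agree on an interval $J$ that is regular for both distributions. So $A_{\pi'}=\aff y_\pi(J)=A_\pi$. By Lemma~\ref{lem:matching}, $W'_i=cW_i$, and $q'_i=e^{2\lambda}q_i$ on $y_\pi(J)$ with $\lambda$ constant. By Theorem~\ref{th:axis} this identity holds on all of $A_\pi$. Comparing quadratic terms gives $\lambda=0$. Thus $q'_i=q_i$ on $A_\pi$, which means that $a'_i=a_i$ and $h'_i=h_i$.
\end{proof}

\subsection{Proofs of Theorem~\ref{th:line} and Corollary~\ref{cor:generic}}

\thLine*
\begin{proof}
The stated conditions are clearly sufficient. If $\pi$ is not symmetric, its axis is $\R$ and its profile consists of the triples $(x,0,\pi(x)^\alpha)$. Both parts then follow from Theorems~\ref{th:main} and~\ref{th:path}.

Suppose that $\pi$ is symmetric about $a$ and that the spectra agree on $B$. The profile of $\pi$ consists of the triples $(a,h,2\pi(a+h)^\alpha)$ with $h>0$ and $\pi(a+h)>0$. By Theorem~\ref{th:main}, $\pi'$ is symmetric about some $a'$, and $\pi'(a'\pm h)=\pi(a\pm h)$ for all $h>0$. Equality of the total masses gives $\pi'(a')=\pi(a)$.
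\end{proof}

\corGeneric*
\begin{proof}
Suppose that a ring $T\subseteq X$ about $A_\pi$ contains two distinct points $x,x'$. Its barycenter is equidistant from them, so
\[
\sum_{z\in T}\pi(z)^\alpha\bigl(|z-x|^2-|z-x'|^2\bigr)=0 .
\]
This is a non-trivial linear equation in the numbers $\pi(z)^\alpha$, and there are finitely many choices of $(T,x,x')$. So for almost all masses every ring is a single point, which has height zero by balance. In that case $X\subseteq A_\pi$, and the axis is not a point. A distribution with a congruent profile then also has all heights zero, so it is an isometric copy of $\pi$. Theorem~\ref{th:main} completes the proof.
\end{proof}

\section{Proofs for Theoretical Applications}

\subsection{Proof of Theorem~\ref{th:finite}}

\thFinite*
\begin{proof}
\proofpart{Part 1}
After restricting to the affine hulls of the supports, we may place both distributions in $\R^n$. By Theorem~\ref{th:main}, the set $T$ of exponents $\beta>1$ at which the spectra agree is finite. Split $T$ into at most $(n+1)^2$ parts, according to which group, if any, coincides with $y_\pi(\beta)$, and which with $y_{\pi'}(\beta)$.

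For each part we write a system of equations. The first is $\beta=1+e^u$. For $\pi$ we require $y=x_{i_0}$ if $x_{i_0}$ is the coinciding group, and
\[
|x_i-y|^2=(e^{\ell_i})^2,\qquad s_i=(\beta-2)\ell_i,\qquad\sum_i\pi(x_i)^\alpha e^{s_i}(x_i-y)=0,
\]
where $i$ runs over the other groups. We add the corresponding equations for $\pi'$, and finally
\[
\sum_i\pi(x_i)^\alpha e^{s_i}(e^{\ell_i})^2=\sum_j\pi'(x'_j)^\alpha e^{s'_j}(e^{\ell'_j})^2 .
\]
These equations have degree at most $3$ in $O(n)$ real unknowns and their exponentials. By~\eqref{eq:foc}, the values of $\beta$ on the solution set form the given part of $T$. As $T$ is finite, $\beta$ is constant on each connected component. Khovanskii's bound gives $|T|\le(n+1)^22^{O(n^2)}$. The exponent $\beta=1$ adds at most one more value.

\proofpart{Part 2}
We use the dimension theory of definable sets~\cite[Chapter 4]{vdD}. Translate each distribution so that one group is at the origin. The distributions are then parametrized by a semialgebraic set of dimension $D=(n-1)(d+1)$. Let $X_0$ be the set of pairs of parameters with different spectra. It is definable, and $\dim X_0\le2D$.

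Let $X\subseteq X_0$ be definable and non-empty, and let $X^\beta$ be the set of pairs in $X$ whose spectra agree at $\beta$. By Theorem~\ref{th:main}, each pair lies in finitely many $X^\beta$. So the set $\{(\beta,p):p\in X^\beta\}$ has dimension at most $\dim X$. The set of $\beta$ with $\dim X^\beta=\dim X$ is definable, and by this bound it contains no interval. It is therefore finite. Hence there is $\beta\in B$ with $\dim X^\beta<\dim X$, where the empty set has dimension $-\infty$.

Starting from $X_0$ and repeating this step at most $2D+1$ times, we reach the empty set. Two distributions that agree at the chosen exponents thus have the same spectrum. Theorems~\ref{th:main} and~\ref{th:line} give the two conclusions.

\proofpart{Part 3}
Consider the distributions of mass one with groups $0=x_1<\dots<x_n<1$ and $\pi(x_1)<\pi(x_n)$. They form a non-empty open subset of $\R^{2n-2}$, and no two of them are related by a shift or a reflection. Each $\MEC_{\alpha,\beta}$ is continuous on this set. By invariance of domain, fewer than $2n-2$ continuous real functions cannot separate its points.
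\end{proof}

\subsection{Proof of Theorem~\ref{th:density}}

\thDensity*
\begin{proof}
We work on $[-1,1]$ and normalize at the end. Let $a=\frac12$, and let $f_\varepsilon$ equal $1$ on $[-1,a)$ and $1+\varepsilon$ on $[a,1]$. For $\beta\ge0$ and $|y|<a$, the effort $F(\beta,y)=\int|x-y|^\beta f_\varepsilon(x)\,dx$ is
\[
F(\beta,y)=\frac{(1+y)^{\beta+1}+(1+\varepsilon)(1-y)^{\beta+1}-\varepsilon(a-y)^{\beta+1}}{\beta+1}.
\]

\proofpart{1. A Banach algebra}
The finite signed Borel measures on $(0,1]$ form a commutative Banach algebra $\cA$ under multiplicative convolution, with the total variation norm and unit $\delta_1$. We identify $m\in\cA$ with the function $\widehat m(\beta)=\int r^{\beta+1}\,dm(r)$ on $[0,\infty)$. This identification is injective by the Weierstrass approximation theorem. It turns convolution into pointwise multiplication, and $|\widehat m(\beta)|\le\|m\|$.

Lebesgue measure gives the element $\kappa=1/(\beta+2)$, of norm $1$. For real $c$, the functions $(\beta+c)\kappa=1+(c-2)\kappa$ and $a^{\beta+c}$ also lie in $\cA$. So does
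\[
b=(\beta+2)\int_a^1x^{\beta-1}dx=1-a^\beta+2\int_a^1x^{\beta-1}dx .
\]
For $v\in\cA$ with $\|v\|<1$, the function
\[
(1+\kappa v)^{\beta+c}=\exp\Bigl((\beta+c)\kappa\sum_{k\ge1}\frac{(-\kappa)^{k-1}v^k}{k}\Bigr)
\]
lies in $\cA$ and depends analytically on $v$. Therefore
\[
T_c(u,\varepsilon)=(1+\kappa u)^{\beta+c}+(1+\varepsilon)(1-\kappa u)^{\beta+c}-\varepsilon a^{\beta+c}(1-\kappa u/a)^{\beta+c}
\]
defines an analytic map from $\{u\in\cA:\|u\|<a\}\times\R$ to $\cA$, with $T_c(0,0)=2$.

\proofpart{2. The consensus path}
We look for the path in the form $y=\kappa u$. We have $(\beta+1)F(\beta,\kappa u)=T_1(u,\varepsilon)$ and $\partial_y^2F(\beta,\kappa u)=\beta\,T_{-1}(u,\varepsilon)$. Also $\partial_yF(\beta,0)=-\varepsilon(1-a^\beta)=-\varepsilon\beta\kappa b$. Integrating the second derivative gives
\[
\partial_yF(\beta,\kappa u)=\beta\kappa\,\Psi(u,\varepsilon),\qquad
\Psi(u,\varepsilon)=u\int_0^1T_{-1}(su,\varepsilon)\,ds-\varepsilon b .
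\]
The map $\Psi$ is continuously differentiable near $(0,0)$ and vanishes there. Its derivative in $u$ at that point is twice the identity. By the implicit function theorem, for small $\varepsilon>0$ there is $u_\varepsilon\in\cA$ with $\Psi(u_\varepsilon,\varepsilon)=0$, and $\|u_\varepsilon\|\to0$ as $\varepsilon\to0$. Put $y_\varepsilon=\kappa u_\varepsilon$. For $\beta\ge1$ the effort is convex in $y$, so its critical point $y_\varepsilon(\beta)$ is a global minimizer.

\proofpart{3. The twin}
Let $m_\varepsilon$ be the measure corresponding to $T_1(u_\varepsilon,\varepsilon)$. Then $\|m_\varepsilon-2\delta_1\|\to0$. Define $g_\varepsilon(x)=\frac12m_\varepsilon([|x|,1])$ for $0<|x|\le1$, and $g_\varepsilon(0)=1$. This function is even, and it tends to $1$ uniformly as $\varepsilon\to0$. In particular it is positive for small $\varepsilon$. By Fubini's theorem,
\[
\int_{-1}^1|x|^\beta g_\varepsilon(x)\,dx=\frac{\widehat m_\varepsilon(\beta)}{\beta+1}=F(\beta,y_\varepsilon(\beta))\qquad(\beta\ge0).
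\]
At $\beta=0$ this says that $g_\varepsilon$ and $f_\varepsilon$ have the same mass. For $\beta\ge1$ the left side is the minimal effort of $g_\varepsilon$, by symmetry and convexity, and the right side is that of $f_\varepsilon$. It remains to fix a small $\varepsilon$, map $[-1,1]$ affinely onto $[0,1]$, and divide by the common mass.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:stability}}

\corStability*
\begin{proof}
Take $f$ and $g$ from Theorem~\ref{th:density}. Cut $[0,1]$ into $n$ intervals of $f$-mass $1/n$, and obtain $\pi_n$ by moving the mass of each interval to its midpoint. Obtain $\pi'_n$ from $g$ in the same way. Since $f,g\ge\frac12$, no mass moves by more than $1/n$. By Minkowski's inequality, each of the two operations changes $\MEC_{1,\beta}^{1/\beta}$ by at most $1/n$. This gives the first claim.

The Earth Mover's Distance from $f$ to a shift of $g$ is positive, because $f$ is not symmetric. It is continuous in the shift and tends to infinity with it, so it is bounded below by some $2\delta>0$. Every reflection of $g$ is a shift of $g$. By the triangle inequality, the distance from $\pi_n$ to any shift or reflection of $\pi'_n$ is at least $2\delta-2/n$, which is at least $\delta$ for large $n$.
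\end{proof}

\end{document}
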